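# ON THE COST OF LOOKING ONLY $k$ STEPS AHEAD IN THE TWO-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A gambler has $n$ trials to divide between two arms, $X$ and $Y$, which pay one unit with unknown probabilities $p$ and $q$ and otherwise pay nothing. He knows an *a priori* distribution for $(p,q)$ and wishes to maximize his expected winnings. Bradt and Karlin [4, Section 3.2] introduced a sequence of strategies for this problem. The strategy $S_k$ chooses at each trial the arm that would be best if only $k$ trials were left, and plays optimally once $k$ or fewer do remain. Thus $S_1$ is myopic and $S_n$ is optimal. They showed that $S_1$ is usually not optimal, and that $S_2$ can do worse than $S_1$. We ask how far ahead the gambler must look, and what he loses by looking less far.

Let $R_n(S)$, the *loss* of a strategy $S$, be the amount by which its expected winnings fall short of $nE\max(p,q)$. Let $R_n$ be the least possible loss. We answer the question under the following assumption, which covers all beta distributions with parameters at least 1.

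**(A)** *$p$ and $q$ are independent. Their densities $\varphi$ and $\psi$ are continuous on $[0,1]$, and each is at least a positive multiple of some power of $x(1-x)$.*

Put $c=\int_0^1x(1-x)\varphi(x)\psi(x)\,dx$. We prove that under (A), as $k\to\infty$,

$$R_n(S_k)-R_{n-1}(S_k)=(2c+o(1))\,\frac{\log k}{k}\qquad\text{uniformly in } n\ge k. \tag{1.1}$$

So every trial beyond the $k$th adds asymptotically the same amount to the loss, however long play goes on. There are three consequences, all under (A).

(i) If $n\to\infty$ and $n/(k\log n)\to y\in[0,\infty]$, then $R_n(S_k)/R_n\to1+2y$. Hence $S_k$ is asymptotically optimal if and only if $k$ is of larger order than $n/\log n$.

(ii) If $k\to\infty$ and $x=n/k$ stays above $1+\varepsilon$, the winnings of $S_k$ fall short of the optimum by $(2c+o(1))(x-1-\log x)\log k$.

(iii) For large $j$, the strategy $S_k$ is strictly better than $S_j$ whenever $(1+\varepsilon)j\le k\le n$. The anomaly found in [4] therefore disappears on this scale.

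The closest earlier result is that of Lai [9], who showed for exponential families, under regularity conditions, that $R_n\sim c(\log n)^2$. Kaufmann [8] and Lattimore [10] study index strategies suggested by the optimal one. These works do not treat $S_k$ with $k<n$, and Lai's formula does not determine the differences in (1.1) even for $n=k$. Discounting is known to make a player settle on the wrong arm with positive probability [5, 11]. Banihashem, Collina and Slivkins [3] recently proved that the loss grows linearly when planning is done in blocks of fixed length, in a model with selection costs. Their lower bound on the chance of failure is exponentially small in the block length. General error bounds for rolling horizons go back to [1, 7]. I know of no earlier determination of the loss of $S_k$, or of the look-ahead needed.

A heuristic argument suggests (1.1). Suppose that $q$ is well estimated and $q-p=\Delta>0$. Another trial of $X$ costs $\Delta$. It lowers the logarithm of the expected loss per trial from wrongly abandoning $X$ by about $\Delta^2/(2q(1-q))$. A player with $k$ trials in view should therefore leave $X$ when that loss is near $2q(1-q)/(k\Delta)$. Integrating over $k^{-1/2}<\Delta<1$ and adding the case $p>q$ gives (1.1). The difficulty is that with two unknown arms the optimal first move is not given by an index. Moreover $S_k$ discards its plan after every trial, so it might postpone experiment or carry it too far.

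Section 2 gives relations valid for every *a priori* distribution. Section 3 compares the problem with that in which one probability is known. The two halves of (1.1) are proved in Sections 4 and 5, and the consequences are drawn in Section 6.

## 2. The Strategies $S_k$ for an Arbitrary Distribution.

We suppose that sequences $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ are drawn in advance, and that the $s$th use of an arm reveals the $s$th term of its sequence. Ties in $S_k$ are broken by any rule depending only on the history and on the number of trials looked ahead. If $(p,q)$ has distribution $\pi$ and $S$ uses $X$ on $N$ of the $n$ trials, its expected winnings are $E[pN+q(n-N)]$, and

$$R_n(\pi,S)=E[(q-p)^+N+(p-q)^+(n-N)].$$

Write $R_n(\pi)$ for the minimum, $R_0=0$, and $D_n=R_n-R_{n-1}$.

**Lemma 2.1.** *(a) $R_m(\pi)$ is concave in $\pi$, so further information cannot increase its expectation.*

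*(b) If $L$ is the expected loss on the last trial of a strategy optimal for $m$ trials, then $D_{m+1}\le L\le D_m$. Hence $0\le D_{m+1}\le D_m\le R_m/m$.*

**Proof.** $R_m$ is a minimum of linear functions of $\pi$. Omitting the last trial shows that $R_{m-1}\le R_m-L$. Repeating it shows that $R_{m+1}\le R_m+L$. ∎

**Theorem 2.1.** *Let $\pi$ be arbitrary, let $n\ge k$, and let $\pi_t$ be the a posteriori distribution after $t$ trials, each chosen by looking $k$ ahead. Then*

$$R_n(\pi,S_k)-R_{n-1}(\pi,S_k)=E\,D_k(\pi_{n-k}). \tag{2.1}$$

*This is at least the expected loss of $S_k$ on the last of $n$ trials. Moreover*

$$R_n(\pi,S_k)\le\frac nkR_k(\pi),\qquad R_n(\pi,S_k)-R_n(\pi)\le\frac{n-k}{k}R_k(\pi). \tag{2.2}$$

**Proof.** The versions of $S_k$ for $n$ and for $n-1$ trials agree on the first $n-k$ trials. After that they are optimal for $k$ and $k-1$ trials respectively. This gives (2.1), and the next assertion follows from Lemma 2.1(b). By both parts of that lemma, $ED_k(\pi_t)\le R_k(\pi)/k$. Summing and using $R_n\ge R_k$ gives (2.2). ∎

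## 3. Comparison with an Arm of Known Probability.

**3.1.** Let $r_m(F,\lambda)$ be the least loss in $m$ trials when $p$ has distribution $F$ and the other arm has known probability $\lambda$. By [4, Lemma 4.1] it is attained by using $X$ up to a stopping time $\tau\le m$ and the known arm thereafter. Such an *optimal stopping time* maximizes $E[(p-\lambda)\tau]$. If $\tau<m$, the *a posteriori* mean of $p$ at $\tau$ is at most $\lambda$, since otherwise one more trial of $X$ would pay.

The next lemma uses a reordering of trials, as do the proofs in [4].

**Lemma 3.1.** *Let $\pi=F\times G$ and $0<\lambda<1$. Let $\tau$ be an optimal stopping time for $Y$ against a known arm $\lambda$ in $m$ trials. If $S$ is any strategy, using $X$ on $N$ of $m$ trials, then*

$$R_m(\pi,S)-R_m(\pi)\ \ge\ E[(\lambda-p)N;\ \tau=m]-E(p-\lambda)^+\cdot E[\tau;\ \tau<m].$$

**Proof.** Put $M=m-N$. Form a new strategy as follows. Use $Y$ up to time $\tau$ and store the results. Then run $S$ from its beginning, answering its calls for $Y$ from the store while the store lasts, until $m$ real trials have been made. This strategy uses $Y$ exactly $\max(M,\tau)$ times, so it gains $E[(q-p)(\tau-M)^+]$ over $S$.

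Given $p$ and the $X$'s, $\min(M,\tau)$ is a stopping time for the $Y$'s. The optimality of $\tau$ gives $E[(q-\lambda)(\tau-M)^+]\ge0$, so the gain is at least $E[(\lambda-p)(\tau-M)^+]$. Finally, $(\tau-M)^+$ equals $N$ when $\tau=m$ and never exceeds $\tau$, and $\tau$ is independent of $p$. ∎

Let $I(u,w)=u\log\frac uw+(1-u)\log\frac{1-u}{1-w}$. We recall that $2(u-w)^2\le I(u,w)\le(u-w)^2/(w(1-w))$. The following is a case of the information inequality of Garivier, Ménard and Stoltz [6].

**Lemma 3.2.** *Let $1\le N\le m$ be a stopping time for the $X$'s, and let $\rho=E_wN/E_uN$, the subscript being the value of $p$. Then $\rho-1-\log\rho\le mI(u,w)$.*

**Proof.** The divergence between the two laws of $X_1,\dots,X_N$ is $I(u,w)E_uN$. An event with conditional probability $N/m$ has probabilities $\alpha=E_uN/m$ and $\beta=E_wN/m$ under them. Hence $m\alpha I(u,w)\ge I(\alpha,\beta)\ge\alpha\log(\alpha/\beta)-\alpha+\beta$. Divide by $\alpha$. ∎

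**3.2.** From now on (A) is assumed and $\ell=\log k$. The letter $K$ denotes positive constants, which may depend on $\varphi,\psi$ and on fixed numbers such as $\varepsilon$. Limits are taken as $k\to\infty$ and are uniform in $n\ge k$. An event is *negligible* if its probability is $O(k^{-r})$ for every $r$.

Write $\bar x_s$ for the mean of $X_1,\dots,X_s$, and $F_s$ for the corresponding *a posteriori* distribution, with mean $\hat p_s$. Define $\bar y_s,G_s,\hat q_s$ similarly. Hoeffding's inequality, in its maximal form, gives for each $p$

$$P\Big\{\sup_{s\ge s_0}|\bar x_s-p|\ge y\Big\}\le2e^{-2s_0y^2}. \tag{3.1}$$

Call this supremum $Z_0$. For $s\ge s_0$ we have $|\hat p_s-\bar x_s|\le E[Z_0\mid X_1,\dots,X_s]$. By Doob's inequality, $Z=\sup_{s\ge s_0}|\hat p_s-p|$ has $L^r$ norm at most $3\|Z_0\|_r\le K\sqrt{r/s_0}$ for all $r\ge2$. Thus, with $p$ random,

$$EZ^2\le K/s_0,\qquad P\{Z\ge y\}\le Ke^{-s_0y^2/K}. \tag{3.2}$$

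The same holds for $Y$.

Auer, Cesa-Bianchi and Fischer [2, Theorem 1] give a strategy, not depending on $\pi$, whose loss in $m$ trials given $(p,q)$ is at most $8\log m/|p-q|+(1+\pi^2/3)|p-q|$ (here $\pi=3.14\ldots$). So for every distribution $\pi'$ and every $m\le2k$,

$$R_m(\pi')\le\int g(p-q)\,d\pi',\qquad g(y)=\min\Big(2k|y|,\frac{K\ell}{|y|}\Big),\qquad\int_{-1}^1g\le K\ell^2. \tag{3.3}$$

In particular $R_k\le K\ell^2$.

## 4. The Upper Bound.

Fix $0<\varepsilon<1/4$, and put $j=\lceil\varepsilon k\rceil$, $m=k-j$, $h=k-2j$. Follow the version of $S_k$ for $n-1$ trials through its first $t=n-k+j$ trials. Let $\Pi=F\times G$ be the resulting *a posteriori* distribution. From $\pi_{n-k}$ this strategy is optimal for $k-1$ trials. Following it for $j$ trials and then playing optimally for $m$ is one way of playing $k$ trials. Hence (2.1) and Lemma 2.1(b) give

$$R_n(S_k)-R_{n-1}(S_k)\le ED_m(\Pi)\le j^{-1}E[R_m(\Pi)-R_h(\Pi)]. \tag{4.1}$$

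Let $\mathcal Y$ be the event that $Y$ is used on at least half of the $t$ trials, and write $E^*U=E[U;\mathcal Y]$. We estimate the part of (4.1) arising from $\mathcal Y$. The part where $X$ is used at least half the time is symmetric.

Let $\lambda$ be the mean of $G$, and let $Z=\sup_{i\ge\varepsilon k/2}|\hat q_i-q|$. On $\mathcal Y$ we have $|\lambda-q|\le Z$. The pair $(q,Z)$ is independent of $p$, which has a bounded density. By (3.2), $EZ^2\le K/k$ and the event $Z>\ell^{2/3}k^{-1/2}$ is negligible.

By (2.2), the loss in the $t$ trials is at most $K\ell^2n/k$. Since $t\ge\varepsilon n$, this and Jensen's inequality give

$$E^*(p-\lambda)^+\le E^*(p-q)^+\le K\ell^2/k. \tag{4.2}$$

Put $b(y)=\min(ky,K\log\ell/y)$ for $y>0$, and $b(y)=0$ otherwise.

**Lemma 4.1.** *There is a stopping time $\zeta$ for further observations of $X$ such that*

$$P_p\{\zeta<\infty\}\le2\ell^{-3}\quad(p\ge\lambda),\qquad(\lambda-p)^+E_p\min(\zeta,k)\le b(\lambda-p).$$

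*For every event $\mathcal A$,*

$$E^*[b(\lambda-p);\mathcal A]\le2E^*[b(q-p);\mathcal A]+K\sqrt{\log\ell}. \tag{4.3}$$

*Moreover $E^*r_m(F,\lambda)\le K\ell\log\ell$.*

**Proof.** Let $\zeta$ be the first time $2^i\le k$ at which the mean of the new observations is at most $\lambda-(2^{1-i}\log\ell)^{1/2}$. If $p\ge\lambda$, each such time has probability at most $\ell^{-4}$ of stopping the test. If $p=\lambda-y$ with $y>0$ and $2^i\ge8y^{-2}\log\ell$, the chance of continuing past $2^i$ is at most $\exp(-2^{i-1}y^2)$. The two properties of $\zeta$ follow.

If $|p-q|>2Z$, then $b(\lambda-p)\le2b(q-p)$ on $\mathcal Y$. The contrary event has probability at most $KEZ\le Kk^{-1/2}$, and $b\le K\sqrt{k\log\ell}$ everywhere. This proves (4.3).

Using $X$ until $\zeta$ shows that

$$E^*r_m(F,\lambda)\le2\ell^{-3}kE^*(p-\lambda)^++E^*b(\lambda-p).$$

Now apply (4.2), (4.3) and $Eb(q-p)\le K\ell\log\ell$. ∎

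The next lemma allows us to treat $q$ as known.

**Lemma 4.2.** $E^*[R_m(\Pi)-R_h(\Pi)]\le E^*[r_m(F,\lambda)-r_h(F,\lambda)]+o(\ell)$.

**Proof.** A strategy that ignores the results of $Y$ wins as much against $\Pi$ as against the known arm $\lambda$. Also $(q-\lambda)1_{\{p<\lambda\}}$ has mean zero under $\Pi$. On $\mathcal Y$,

$$\max(p,q)-\max(p,\lambda)-(q-\lambda)1_{\{p<\lambda\}}\le Z\,1_{\{|p-q|\le Z\}},$$

and the right side has mean at most $K/k$. Hence

$$E^*R_m(\Pi)\le E^*r_m(F,\lambda)+K. \tag{4.4}$$

In particular, $E^*R_h(\Pi)\le K\ell\log\ell$ by Lemma 4.1.

For the other direction, let $N$ be the number of uses of $X$ by a strategy optimal for $h$ trials against $\Pi$. This strategy wins $h\lambda+E_\Pi[(p-q)N]$. Given $q$ and the $Y$'s, $N$ is a stopping time for the $X$'s, so one can win at least $h\lambda+E_\Pi[(p-\lambda)N]$ against the known arm. Since $E_\Pi\max(p,q)\ge E_\Pi\max(p,\lambda)$,

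$$r_h(F,\lambda)-R_h(\Pi)\le E_\Pi[(\lambda-q)N]=E_\Pi\big[(\lambda-q)(N-h1_{\{p>\lambda\}})\big].$$

Apply $E^*$, discarding the negligible event $Z>\ell^{2/3}k^{-1/2}$. Put $y=\ell^{5/6}k^{-1/2}$. The region $|p-q|\le y$ contributes at most $Kky\,EZ\le K\ell^{5/6}$. Elsewhere $|N-h1_{\{p>\lambda\}}|$ is the number of uses of the inferior arm, and $|\lambda-q|\le\ell^{-1/6}|p-q|$. That region contributes at most $\ell^{-1/6}E^*R_h(\Pi)=o(\ell)$. Combine this with (4.4). ∎

**Lemma 4.3.** $E^*[r_m(F,\lambda)-r_h(F,\lambda)]\le(c+o(1))\,\ell\,\dfrac{j}{h-j}$.

**Proof.** Let $\tau$ be an optimal stopping time for $F$ against $\lambda$ in $h$ trials. Let $s$ be the total number of $X$'s seen when it stops. Giving $j$ more trials to the arm that then appears better shows that

$$r_m(F,\lambda)-r_h(F,\lambda)\le j\,E[r_1(F_s,\lambda)\mid\Pi]. \tag{4.5}$$

*I: $\tau>j$.* Put $Z'=\sup_{i\ge j}|\hat p_i-p|$, which is independent of $q$. The wrong arm appears better only if $|p-\lambda|\le Z'$. The resulting loss is then at most $Z'1_{\{|p-q|\le2Z'\}}+Z1_{\{|p-q|\le2Z\}}$. By (3.2), $E^*[r_1(F_s,\lambda);\tau>j]\le K/k$.

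*II: $\tau\le j$.* Here $\hat p_s\le\lambda$, so $r_1(F_s,\lambda)=\int(p-\lambda)^+dF_s$. Fix $\eta>0$. Let $\xi$ be the first time that the likelihood ratio of the value $\bar x_s$ to the value $\lambda$, computed on new observations of $X$, reaches $e^\eta$. Set $\xi=\infty$ unless $s\ge1$ and $0<\bar x_s<\lambda$. This is Wald's one-sided test. For $p\ge\lambda$ the ratio is a supermartingale, so $P_p\{\xi<\infty\}\le e^{-\eta}$.

Stopping at $\tau$ is no worse than continuing until $\min(\xi,\zeta)$. At least $h-j$ trials remain, so

$$(1-e^{-\eta}-2\ell^{-3})(h-j)\,r_1(F_s,\lambda)\le E[U\mid\text{past}],\qquad U=(\lambda-p)^+E_p\min(\xi,\zeta,k). \tag{4.6}$$

Put $U=0$ in case I. Always $U\le b(\lambda-p)$. We shall show that

$$E^*U\le(\eta+o(1))\,c\,\ell. \tag{4.7}$$

The lemma then follows from (4.5) and (4.6), since $\eta/(1-e^{-\eta})\to1$ as $\eta\to0$.

Write $\Delta=q-p$, and let $H$ be the set

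$$\ell^{-1/8}\le q\le1-\ell^{-1/8},\qquad e^{\sqrt\ell}k^{-1/2}\le\Delta\le e^{-\sqrt\ell}.$$

We have $E[b(\Delta);H^c]\le K(\sqrt\ell+\ell^{7/8})\log\ell=o(\ell)$. By (4.3), $H^c$ may be ignored.

Suppose that $(p,q)\in H$ and that

$$|\lambda-q|\le\ell^{2/3}k^{-1/2},\qquad|\bar x_s-p|\le\ell^{-1/16}\Delta. \tag{4.8}$$

Then the increments of the logarithm of the likelihood ratio are $o(1)$. Their mean is

$$I(p,\lambda)-I(p,\bar x_s)=(1+o(1))\frac{\Delta^2}{2q(1-q)}.$$

Wald's identity gives $U\le(\eta+o(1))\,2q(1-q)/\Delta$. The integral of $2q(1-q)\varphi(p)\psi(q)/\Delta$ over $H$ is $(c+o(1))\ell$.

It remains to show that $b(\Delta)$ contributes $o(\ell)$ on the part of $H\cap\mathcal Y$ where (4.8) fails. Failure of the first inequality is negligible. Put $s_1=\ell^{1/4}/\Delta^2$. By (3.1), failure of the second with $s\ge s_1$ has conditional probability at most $2\exp(-2\ell^{1/8})$, which suffices.

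If $s<s_1$, we are in the event $\mathcal A$ that $\mathcal Y$ occurs and $X$ is used fewer than $s_1$ times in the first $t$ trials. This event depends only on the $Y$'s and on at most $s_1$ of the $X$'s. We change $p$ to $p'=q+\Delta$, in the manner of [9]. The Schwarz inequality gives

$$P_{p,q}(\mathcal A)^2\le P_{p',q}(\mathcal Y)\Big(1+\frac{4\Delta^2}{p'(1-p')}\Big)^{s_1}\le P_{p',q}(\mathcal Y)\,e^{12\ell^{3/8}}.$$

Therefore $P_{p,q}(\mathcal A)\le\ell^{-1}+\ell e^{12\ell^{3/8}}P_{p',q}(\mathcal Y)$. On $H$ we have $b(\Delta)\le K(\log\ell)\,ke^{-2\sqrt\ell}\Delta$, and $\varphi(p)\le\ell^K\varphi(p')$ by (A). With (4.2),

$$E[b(\Delta);H\cap\mathcal A]\le K\log\ell+\ell^Ke^{12\ell^{3/8}-2\sqrt\ell}\,k\,E^*(p-q)^+=o(\ell).$$

This proves (4.7). ∎

**Theorem 4.1.** *Under (A), $R_n(S_k)-R_{n-1}(S_k)\le(2c+o(1))\ell/k$, uniformly in $n\ge k$.*

**Proof.** By (4.1), the last two lemmas and symmetry, the left side is at most $(2c+o(1))\ell/((1-3\varepsilon)k)$. Here $\varepsilon$ is arbitrary. ∎

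## 5. The Lower Bound.

We must now show that $S_k$ does not go on testing the inferior arm for too long.

**5.1.** Fix $0<\varepsilon<1/8$. Let $d$ run through the numbers $k^{-1/2+\varepsilon}(1+1/\ell)^i$, $i\ge0$, that do not exceed $k^{-\varepsilon}$. For each $d$ put $\delta=d/\ell^2$, and let $\lambda$ run through the multiples of $\delta$ in $[\varepsilon,1-\varepsilon]$. The *cells*

$$C=\{\lambda+\delta\le q<\lambda+2\delta,\quad d\le q-p<d(1+1/\ell)\}$$

are disjoint, and $P(C)\ge d^2/(K\ell^3)$. We work with one cell at a time, and all estimates are uniform over cells. Put

$$\sigma^2=\lambda(1-\lambda),\qquad a=\frac{2\sigma^2}{d},\qquad T=\lceil k^{1-\varepsilon}\rceil,\qquad J=\Big\lceil\frac1{\ell d^2}\Big\rceil,$$

$$V_s=\int(p-\lambda)^+dF_s,\qquad z_s=\frac{(\lambda-\bar x_s)\sqrt s}{\sigma}.$$

Let $s_0=\varepsilon_0\ell/d^2$, where $0<\varepsilon_0<1$ will be fixed in Lemma 5.3. Call $s$ *regular* if

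$$s_0\le s\le2\ell/d^2\qquad\text{and}\qquad|\lambda-\bar x_s-d|\le d\,\ell^{-1/4}.$$

Call it *settled* if also $kV_s\le(1-\varepsilon)a$. Let $\Phi'$ denote the standard normal density.

**Lemma 5.1.** *If $s$ is regular and $\lambda\le y\le\lambda+2\delta$, then*

$$r_1(F_s,y)\sim V_s\sim d\,z_s^{-3}\,\Phi'(z_s), \tag{5.1}$$

*and $F_s\{|p-\bar x_s|\le d\ell^{-1/4}\}\to1$. If $s$ is settled, $k$ is large, and $N\le k+T$ is a stopping time for the later $X$'s, then under $F_s$*

$$E[(\lambda-p)N]\ge\frac\varepsilon2\,E[(\lambda-p)^+N]. \tag{5.2}$$

**Proof.** The density of $F_s$ is proportional to $\varphi(x)\exp(-sI(\bar x_s,x))$, and $z_s^2$ is of exact order $\ell$. Since $I(\bar x_s,x)\ge2(x-\bar x_s)^2$, we can fix $M\ge3$ so that the mass of $F_s$ outside $|x-\bar x_s|\le Md$ is less than $k^{-2}$ times the right side of (5.1). Inside that interval the density is asymptotic to the normal density with mean $\bar x_s$ and variance $\sigma^2/s$, because $sd^3\to0$.

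The first assertions now follow from $\int_z^\infty(x-z)\Phi'(x)dx\sim z^{-2}\Phi'(z)$. Replacing $\lambda$ by $y$ changes $z_s^2$ by only $O(sd\delta)=o(1)$. Also $\int(y-p)^+dF_s\ge d/2$, so $r_1(F_s,y)=\int(p-y)^+dF_s$. The same approximation shows that all but a fraction $o(1)$ of $V_s$ comes from $p-\lambda\le d\ell^{-1/4}$.

For (5.2) we may suppose that $N\ge1$. Take $u$ with $|u-\bar x_s|\le d\ell^{-1/4}$. For $\lambda\le w\le\bar x_s+Md$ we have $kI(u,w)\to\infty$. Since $T=o(k)$, Lemma 3.2 gives

$$E_wN\le(1+o(1))\,k\,\frac{(w-\bar x_s)^2}{2\sigma^2}\,E_uN.$$

For larger $w$ use $E_wN\le2kE_uN$. Multiplying by $w-\lambda$ and integrating,

$$E[(p-\lambda)^+N]\le(1+o(1))\,kV_s\frac{d^2}{2\sigma^2}E_uN\le(1-\varepsilon+o(1))\,d\,E_uN.$$

These values of $u$ have $F_s$-probability tending to 1, and satisfy $\lambda-u\sim d$. Averaging over them gives $E[(p-\lambda)^+N]\le(1-\varepsilon+o(1))E[(\lambda-p)^+N]$, and (5.2) follows. ∎

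**Lemma 5.2.** *Let $k$ be large, $s$ settled, and $G\{q<\lambda\}\le k^{-2}$. Then no strategy for $k$ or fewer trials that begins with $X$ is optimal against $F_s\times G$.*

**Proof.** Such a strategy gains $E[(p-q)N]$ over the constant use of $Y$, where $N\ge1$. Condition on $q$ and the $Y$'s. If $q\ge\lambda$, the gain is at most $-\varepsilon d/4$ by (5.2). Otherwise it is at most $k$. Since $d\ge k^{-1/2}$, the total is negative. ∎

Let $\nu$ be the least $s\ge s_0$ for which $kV_s\le(1-2\varepsilon)a$. It is a stopping time for the $X$'s.

**Lemma 5.3.** *Given $C$, the following hold with probability tending to 1. The integers $\nu,\dots,\nu+J$ are all settled, and $k\,r_1(F_s,q)\ge(1-3\varepsilon)a$ for every $s\le\nu+J$.*

**Proof.** Fix $(p,q)\in C$, so that $\lambda-p=d(1+O(1/\ell))$. By (3.1), with probability tending to 1, every $s$ between $s_0$ and $2\ell/d^2$ is regular. Applying (3.1) on dyadic blocks, we may also assume that $s(\bar x_s-p)^2\le\sqrt\ell$ for all $s\le k$.

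First let $1\le s\le s_0+1$ and $\lambda\le y\le\lambda+2\delta$. The integral of $\varphi(x)\exp(-sI(\bar x_s,x))$ is at most $Ks^{-1/2}$. For $|x-y|\le\varepsilon s^{-1/2}/2$ we have $I(\bar x_s,x)\le K((\bar x_s-p)^2+d^2+1/s)$. Integrating over each half of this interval gives

$$r_1(F_s,y)\ge K^{-1}s^{-1/2}\exp(-K\sqrt\ell-K\varepsilon_0\ell),$$

where $K$ does not depend on $\varepsilon_0$. Fix $\varepsilon_0$ so that $K\varepsilon_0\le\varepsilon$. Then $r_1(F_s,y)\ge d\,k^{-\varepsilon-o(1)}$. This exceeds $a/k$, because $kd^2\ge k^{2\varepsilon}$. The same is clearly true for $s=0$. In particular $\nu>s_0+1$.

At $s=\lceil\ell/d^2\rceil$ we have $z_s^2\ge(4-o(1))\ell$. So $\nu\le\lceil\ell/d^2\rceil$ by (5.1).

Now $z_s^2=A_s^2/(\sigma^2s)$, where $A_s=s\lambda-X_1-\dots-X_s$. In the regular range, changes of $\alpha$ in $A_s$ and $\beta$ in $s$ alter $z_s^2$ by $O(|\alpha|d+|\beta|d^2)$. By Kolmogorov's inequality, $|A_s-A_\nu|\le d^{-1}\ell^{-1/4}$ for all $\nu-1\le s\le\nu+J$, with probability tending to 1. Then $V_s\sim V_\nu$ in this range by (5.1). The definition of $\nu$ gives $kV_s=(1-2\varepsilon+o(1))a$ there.

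For $s_0\le s<\nu$ we have $kV_s>(1-2\varepsilon)a$ by definition. One more application of (5.1), with $y=q$, completes the proof. ∎

**5.2.** Lemma 5.2 applies only once $Y$ is well known. The earlier trials are handled by the observation that, over $T$ trials, $S_k$ is the beginning of a nearly optimal strategy.

**Lemma 5.4.** *Given $C$, with probability tending to 1, $S_k$ uses $X$ at most $\nu+J$ times in all $n$ trials.*

**Proof.** *The first $T$ trials.* Let $B$ be the event that $\nu$ is regular. It depends only on the $X$'s, and so is independent of $q$. On $B$ the *a posteriori* probability of $|p-\lambda|\le2d$ at time $\nu$ exceeds $1/2$. Hence $P(B)\le Kd$.

Let $\theta$ be the trial on which $X$ is used for the $\nu$th time, and put $B'=B\cap\{\theta\le T\}$. On $B'$, let $F_\nu\times G$ be the *a posteriori* distribution after trial $\theta$. Let $N'$ be the number of uses of $X$ on trials $\theta+1,\dots,T$.

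Put $m=\min(n-\theta,k+T)$, so that $m\ge k/2$. Let $S$ be the version of $S_k$ for $m$ trials started from this position. It agrees with the actual play for the next $T$ trials, so it uses $X$ at least $N'$ times. By (2.2) it is within $(T/k)R_k(F_\nu\times G)$ of the optimum; if $m\le k$ it is optimal.

Let $\tau$ be an optimal stopping time for $G$ against $\lambda$ in $m$ trials, applied to the later $Y$'s. Use Lemma 3.1, and then (5.2) conditionally on the $Y$'s. Averaging over $B'$ gives

$$\frac\varepsilon2E[(\lambda-p)^+N';\ \tau=m,\ B']\le\frac Tk\,E[R_k(F_\nu\times G);B']+\frac ak\,E[\tau;\ \tau<m,\ B']. \tag{5.3}$$

Since $q$ is independent of $p$ and $B$, (3.3) yields

$$E[R_k(F_\nu\times G);B']\le E[g(p-q);B]\le K\ell^2d,$$

and, the left side below being an average of $r_m(G,\lambda)$,

$$E[(\lambda-q)^+\tau+(q-\lambda)^+(m-\tau);\ B']\le E[g(q-\lambda);B]\le K\ell^2d. \tag{5.4}$$

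Put $y=\ell k^{-1/2}$, which is less than $\delta$. If $m/2\le\tau<m$ and $q>\lambda+y$, then an *a posteriori* mean based on at least $k/4$ observations lies more than $y$ below $q$. This event is negligible by (3.2). Outside it, $\tau<m$ and $q>\lambda+y$ imply $\tau<m/2<m-\tau$. Treating $|q-\lambda|\le y$ separately, we obtain from (5.4)

$$E[\tau;\ \tau<m,\ B']\le Kkyd+\frac{K\ell^2d}{y}\le K\ell\sqrt k\,d,$$

$$P(\tau<m,\ B'\cap C)\le\frac{K\ell^2d}{k\delta}=O\Big(\frac{\ell^7}{kd^2}\Big)P(C)=o(P(C)).$$

The right side of (5.3) is therefore at most $Kd\ell^2k^{-\varepsilon}$. Since $\lambda-p\ge d/2$ on $C$,

$$P(N'>J,\ \tau=m,\ B'\cap C)\le\frac{K\ell^2k^{-\varepsilon}}{J}=O(\ell^6k^{-\varepsilon})\,P(C).$$

By Lemma 5.3, $P(B\mid C)\to1$. Thus, given $C$, with probability tending to 1 the arm $X$ is used at most $\nu+J$ times in the first $T$ trials. As $\nu+J\le2\ell/d^2\le T/2$, the arm $Y$ is then used at least $T/2$ times.

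*The later trials.* Let $\mathcal N$ be the event $\sup_{i\ge T/2}|\bar y_i-q|\ge\delta/2$. It is negligible by (3.1), since $T\delta^2\ge k^\varepsilon/\ell^4$. By Doob's inequality, it is also negligible that $P(\mathcal N\mid Y_1,\dots,Y_i)$ ever exceeds $k^{-2}$. These events remain negligible given $C$.

Outside them, and on $C$, we have $\bar y_i>\lambda+\delta/2$ for all $i\ge T/2$, and hence $G_i\{q<\lambda\}\le k^{-2}$. By Lemmas 5.2 and 5.3, after trial $T$ the arm $X$ is never chosen while its number of uses lies between $\nu$ and $\nu+J$. That number therefore never passes $\nu+J$. ∎

**Theorem 5.1.** *Under (A), the expected loss of $S_k$ on the last of $n$ trials is at least $(2c-o(1))\ell/k$, uniformly in $n\ge k$.*

**Proof.** Let $s$ be the number of uses of $X$ before the last trial. If $s<(n-1)/2$, reveal $q$ to the player. If $s>(n-1)/2$, reveal $p$. By Lemma 2.1(a), the expected loss is at least $E[r_1(F_s,q);\ s<(n-1)/2]$ plus the symmetric term. By Lemmas 5.3 and 5.4, the first term is at least

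$$(1-3\varepsilon-o(1))\sum_C\frac{aP(C)}{k}=(1-3\varepsilon-o(1))\Big(\frac12-2\varepsilon\Big)\frac\ell k\int_\varepsilon^{1-\varepsilon}2x(1-x)\varphi(x)\psi(x)\,dx.$$

Add the symmetric term and let $\varepsilon\to0$. ∎

## 6. How Far Ahead One Must Look.

Theorems 2.1, 4.1 and 5.1 together give the main result.

**Theorem 6.1.** *Under (A),*

$$\lim_{k\to\infty}\ \sup_{n\ge k}\ \Big|\frac{k}{\log k}\big[R_n(S_k)-R_{n-1}(S_k)\big]-2c\Big|=0.$$

Taking $n=k$ gives $D_n\sim2c\log n/n$. By Lemma 2.1(b), this is also the asymptotic expected loss on the last trial of the optimal strategy. Summation recovers Lai's formula $R_n\sim c(\log n)^2$ for the present distributions. It also gives, uniformly in $n\ge k$,

$$R_n(S_k)=R_k+(2c+o(1))\,(n-k)\frac{\log k}{k}. \tag{6.1}$$

Thus the loss of $S_k$ follows the optimal curve up to $n=k$ and then, asymptotically, leaves it along the tangent.

**Corollary 6.1.** *Assume (A). If $n\to\infty$, $k=k_n\le n$, and $n/(k\log n)\to y\in[0,\infty]$, then $R_n(S_k)/R_n\to1+2y$.*

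**Proof.** Passing to subsequences, we may suppose that $k\to\infty$ or that $k$ is constant. In the first case put $x=n/k$. By (6.1), the ratio is asymptotic to

$$\frac{(\log k)^2+2(x-1)\log k}{(\log n)^2}.$$

If $y<\infty$, then $\log k\sim\log n$ and the limit is $1+2y$. If $y=\infty$, the limit is infinite, since either $k\ge\sqrt n$ or $x\ge\sqrt n$.

Now let $k$ be constant. A strategy for at most $k$ trials beginning with $X$ gains at most $kEp-Eq$ over the constant use of $Y$. So $S_k$ does not use $X$ when $k\hat p<\hat q$. By optional stopping, with positive probability $\hat q_i$ never falls below $\hat q_0/2$. For a suitable fixed $s$, a run of $s$ initial failures of $X$ makes $k\hat p_s<\hat q_0/2$. With positive probability both events occur and $p>q$, and then $X$ is used at most $s$ times. Hence $R_n(S_k)$ grows linearly in $n$. ∎

**Corollary 6.2.** *Assume (A) and fix $\varepsilon>0$.*

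*(a) As $k\to\infty$, uniformly in $x=n/k\ge1+\varepsilon$,*

$$R_n(S_k)-R_n=(2c+o(1))\,(x-1-\log x)\log k.$$

*(b) There is a $j_0$ such that $R_n(S_k)<R_n(S_j)$ whenever $j\ge j_0$ and $(1+\varepsilon)j\le k\le n$.*

**Proof.** We have

$$R_n-R_k=(2c+o(1))\Big(\log k\log x+\tfrac12(\log x)^2\Big).$$

Subtract this from (6.1), and note that $\log x$, $(\log x)^2$ and $x-1$ are all at most $K(x-1-\log x)$. This proves (a).

For (b), put $f(i)=\log i/i$. By Theorem 6.1, as $j\to\infty$,

$$R_n(S_j)-R_n(S_k)=2c\,f(j)\sum_{i=j+1}^n\Big(1-\frac{f(\min(i,k))}{f(j)}+o(1)\Big).$$

Every term is at least $-o(1)$. The terms with $i\ge(1+\varepsilon/2)j$ exceed a positive constant, and asymptotically they make up at least half of all the terms. ∎

For two uniform distributions $c=1/6$. A gambler who looks ahead over half of the trials then wins about $\tfrac13(1-\log2)\log n$ less than the optimum. One who looks $n/\log n$ trials ahead has three times the optimal loss in the limit, whatever the densities in (A).

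These statements are asymptotic, and no rate of convergence is claimed. The method does not decide whether, under (A), the single step from $S_k$ to $S_{k+1}$ is an improvement for all large $k$.
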